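# The Feasibility Margin Sets the Regret Exponent in Contextual Bandits with Knapsacks of Bounded Cost Spread

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines what strict feasibility is worth in stochastic contextual bandits with knapsacks (CBwK) under hard stopping. We consider costs of bounded spread: each mean cost vector sums to at most one, and its nonzero entries are at least $1/\kappa$. Fix $\kappa\ge2$ and a relative feasibility margin $\delta\in[0,1)$. Suppose there are $K$ resources with budget $B=bT\le T/\kappa$, the optimal average reward is at most $\nu\in[b,1]$, and the confidence oracles have cumulative width $U$ between $\sqrt B$ and $B/\mathrm{polylog}(KT)$. We prove that the minimax regret is

$$\tilde\Theta\big(Y^{\alpha}U+Y\sqrt B\big),\qquad \alpha=\frac{\ln\kappa}{\ln\kappa+\ln\frac1{1-\delta}},$$

where $Y=\min\{K,\nu/b\}$ if $\delta>0$ and $Y=\nu/b$ if $\delta=0$. With small budgets and many resources, the margin therefore enters the *exponent* of the regret. The case $\delta=0$ gives the lower bound without strict feasibility that Guo & Liu (2025) asked for. The same exponent $\alpha$ appears in tabular problems with no oracle. One algorithm attains all these rates without knowing $\delta$, $\kappa$, $\nu$, $U$ or the context distribution.

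## 1 INTRODUCTION

In CBwK, a learner answers $T$ random contexts with actions that earn rewards and consume $K$ resources. The interaction ends when any resource runs out. Most of the literature provides a null action, which skips a round at no cost. Guo & Liu (2025) drop it and study budgets as small as $\sqrt T$, using oracles of cumulative width $\tilde O(\sqrt T)$.

Their algorithm AUPD has regret $\tilde O((1+\frac{\nu^*}{\delta b})\sqrt T)$ if some policy leaves a fraction $\delta$ of every budget unused, and $\tilde O(\sqrt T+\frac{\nu^*}{\sqrt b}T^{3/4})$ otherwise. Here $\nu^*$ is the optimal average reward, and polynomial factors in $K$ are suppressed. They leave lower bounds without strict feasibility open.

These bounds suggest that a constant margin affects only a constant factor. However, small budgets without a null action lead naturally to many resources. If every action consumes at least $1/\kappa$, as when each task must be assigned to some worker, then feasibility forces $K\ge T/(\kappa B)$. Relieving one resource then loads others, and the margin controls how far this effect travels. This motivates the question:

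*How does the optimal regret depend on the feasibility margin when the budget is small and the number of resources may be large?*

We answer it for costs of bounded spread. Our contributions are as follows.

**Lower Bounds:** We construct layers of resources whose shadow prices grow geometrically toward a root, and place all statistical uncertainty at the root. Each unit wasted there costs $\Omega(Y^\alpha)$ in reward.

**Shadow Prices:** The classical Slater argument bounds optimal prices in $\ell_1$. Under bounded spread, we extend it to $\ell_p$ for all $1\le p<1/\alpha$. This shows that the construction is extremal.

**Algorithm:** An optimistic stage followed by a pessimistic repair stage matches the lower bounds up to logarithmic factors.

| Setting | Upper bound of Guo & Liu (2025) | Minimax regret |
|---|---|---|
| $\delta=0$ | $T^{3/4}/\sqrt b$ | $\sqrt T/b$ |
| $\delta>0$, $K\ge 1/b$ | $\sqrt T/b$ | $\sqrt T/b^{\max\{\alpha,1/2\}}$ |
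| $\delta>0$, $K$ fixed | $\sqrt T/b$ | $\sqrt T$ |

Table 1: Rates up to logarithms for fixed $\kappa,\delta$, with $\nu=1$, $U=\sqrt T$ and $\sqrt T\,\mathrm{polylog}(KT)\le B\le T/\kappa$. The earlier bounds do not need bounded spread. Our lower bounds also apply to that larger class.

### RELATED WORK

**CBwK with a null action or a known margin.** Regret of order $(1+\nu^*/b)\sqrt T$ appears in Badanidiyuru et al. (2014), Agrawal & Devanur (2016) and Han et al. (2023). The closest work is Chzhen et al. (2023). Given a known margin, they bound the regret in terms of $\|\lambda^*\|_2\sqrt T$, with polynomial factors in $K$, where $\lambda^*$ is an optimal price vector. They also offer a proof scheme for a corresponding lower bound. Their upper bound essentially gives the last row of Table 1, but not the exponent in the second row.

**Learning without Slater's condition.** Square-root regret and constraint violation without this condition are known in several models that tolerate violations (Sarkar & Sinha, 2026; Yu et al., 2026; Ben Yahmed, 2026). Ben Yahmed also derives a hard-stopping bound of the Agrawal–Devanur form. Our main contribution is therefore the matching bounds in terms of $\alpha$, rather than the removal of $T^{3/4}$.

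**Borrowed techniques.** Exponential prices capped at order $\nu^*/b$ follow Agrawal & Devanur (2016), and we use the multiplicative update of Cesa-Bianchi et al. (2007). Pessimistic cost estimates are standard in safe bandits (Pacchiano et al., 2021). The lower bounds use Lagrangian gaps (Sankararaman & Slivkins, 2021) and Assouad's method. The $\sqrt B$ gap to a degenerate fluid benchmark is classical (see Bumpensanti & Wang, 2020).

## 2 CONTEXTUAL BANDITS WITH KNAPSACKS OF BOUNDED SPREAD

Contexts $x_t$ are i.i.d. on a countable set, and the action set is finite. After playing $a_t$, the learner observes $\mathcal R_t\in[0,1]$ and $\mathcal C_t\in[0,1]^K$, with conditional means $r_t=r(x_t,a_t)$ and $c_t=c(x_t,a_t)$. For a randomized static policy $\pi$, let $r(\pi)$ and $c(\pi)$ denote its expected reward and cost per round. Vector inequalities are coordinatewise.

**Regret:** Let $b=B/T$ and $\nu^*=\max\{r(\pi):c(\pi)\le b\mathbf 1\}$. Following Guo & Liu (2025), let $\tau$ be the first round $t$ with $\sum_{s\le t}c_s^{(k)}\ge B$ for some $k$, or $T$ if there is none. Define

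$$\mathrm{Regret}(T)=T\nu^*-\mathbb E\sum_{t\le\tau}r_t .$$

**Assumption 1 (spread $\kappa\ge2$).** *For all $x,a$, we have $\|c(x,a)\|_1\le1$, and every nonzero coordinate of $c(x,a)$ is at least $1/\kappa$.*

For example, suppose actions use at most $s$ resources, each with mean cost in $[c_{\min},1]$. Dividing costs and budgets by $s$ gives $\kappa=s/c_{\min}$.

**Assumption 2 (margin $\delta\in[0,1)$).** *Some policy $\pi^0$ satisfies $c(\pi^0)\le(1-\delta)b\mathbf 1$.*

For $\delta=0$, this only asks that the benchmark be feasible.

**Assumption 3 (oracles of width $U$).** *Before round $t$, the learner receives functions $\hat r_t,\check c_t^{(k)},w_t$ of $(x,a)$. They take values in $[0,1]$ and are determined by the past. With probability at least $1-T^{-2}$,*

$$0\le \hat r_t-r\le w_t,\qquad 0\le c^{(k)}-\check c_t^{(k)}\le w_t\qquad\text{for all }t,k,x,a .$$

*Moreover, $\sum_{t\le\tau}w_t(x_t,a_t)\le U$ always.*

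This is the oracle model of Guo & Liu (2025), with the widths reported to the learner as in Chzhen et al. (2023). By keeping the narrowest report for each pair $(x,a)$, we may assume $w_{t+1}\le w_t$.

Throughout, $L=10\ln(KT)$. Constants may depend on $\kappa$ and $\delta$ only, $T$ is large enough in terms of these two parameters, and $\tilde O$ hides powers of $L$.

## 3 THE PROBE-THEN-REPAIR ALGORITHM

Set $n=\lfloor T/2\rfloor$, $\eta=B^{-1/2}$, $D=L\sqrt B$ and $\theta=L^{-2}$. The algorithm has three components.

- **Budget Pacing.** A *pacer* with cap $H$ and rates $\beta\in[0,1]^K$ starts from weights $W^{(k)}=1$. It posts prices $\lambda_t$, receives $y_t\in[0,1]^K$, and updates its weights:
$$\lambda_t^{(k)}=\frac{H\,W_t^{(k)}}{e^L+\sum_jW_t^{(j)}},\qquad W_{t+1}^{(k)}=W_t^{(k)}\big(1+\eta(y_t^{(k)}-\beta_k)\big).$$
- **Probing.** The first stage plays any action of width above $\theta$. By its end, most contexts have costs known to a small relative error.
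- **Repair.** The second stage uses upper estimates of costs and charges each resource for its own earlier overspending. This avoids reserving $U$ units of every resource.

**Algorithm 1 (Probe-then-Repair).** Ties are broken by a fixed order.

1. **First stage, $t\le n$.** Use a pacer with cap $T^3$ and rates $b\mathbf1$. Let $\tilde a_t$ maximize $\hat r_t(x_t,a)-\langle\lambda_t,\check c_t(x_t,a)\rangle$. If some action has $w_t(x_t,a)>\theta$, play it and call the round a *probe*. Otherwise play $\tilde a_t$. In both cases, feed $y_t=\check c_t(x_t,\tilde a_t)$.
2. **Switch.** Call $x$ *settled* if $w_{n+1}(x,a)\le\theta$ for all $a$. On settled contexts, put $\bar c^{(k)}=\check c^{(k)}_{n+1}+w_{n+1}\mathbb 1[\check c^{(k)}_{n+1}>0]$. With $R=\sum_{t\le n}\mathcal R_t$ and $S=\sum_{t\le n}\mathcal C_t$, set
$$H=\frac{4(R+2L)}{nb},\qquad \beta_k=\min\Big\{b,\frac{(B-S_k-4D)_+}{n}\Big\}.$$
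3. **Second stage, $t>n$.** Use a new pacer with cap $H$ and rates $\beta$. On a settled context, maximize $\hat r_t(x_t,a)-\langle\lambda_t,\bar c(x_t,a)\rangle$. Otherwise play a fixed action $a^\circ$. Feed $y_t=\mathcal C_t$.

## 4 MAIN RESULTS

Let $b\le1/\kappa$ and $b\le\nu\le1$. Consider the instances with $K$ resources that satisfy Assumptions 1 and 2 and have $\nu^*\le\nu$. Define

$$m=\frac{\kappa}{1-\delta},\qquad \alpha=\frac{\ln\kappa}{\ln m},\qquad Y=\begin{cases}\min\{K,\nu/b\},&\delta>0,\\ \nu/b,&\delta=0.\end{cases}$$

**Theorem 1.** *Under Assumption 3 with $\sqrt B\le U\le B/L^5$, every algorithm has regret*

$$\Omega\big(Y^\alpha U+Y\sqrt B\big)$$

*for some instance in this class and some oracle. Algorithm 1 has regret $\tilde O(Y^\alpha U+Y\sqrt B)$ for all of them.*

The exponent persists when the learner builds its own estimates.

**Theorem 2.** *Let $\nu=1$, restrict the class to at most $d$ context–action pairs with $12K\le d\le B/L^8$, and supply no oracle. Every algorithm has worst-case regret*

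$$\Omega\big(\sqrt{dT}+Y^\alpha\sqrt{dB}\big).$$

*Algorithm 1 with Hoeffding intervals attains this rate up to powers of $L$.*

**Remark 1.** Take $\kappa=2$, $\nu=1$, $U=\sqrt T$, $B=T^{2/3}$ and $K=\lceil T^{1/3}\rceil$. The minimax regret is $\tilde\Theta(T^{1/2+\max\{\alpha,1/2\}/3})$. Its exponent falls continuously from $5/6$ at $\delta=0$ to $2/3$ at $\delta=1/2$, and then stays constant. The bounds of Guo & Liu (2025) give $11/12$ at $\delta=0$ and $5/6$ for every $\delta>0$.

**Remark 2.** For $K\ge T/B$, the rate in Theorem 2 is $\sqrt{dT}\,(T/B)^{(\alpha-1/2)_+}$. There is thus a threshold at $\delta=1-1/\kappa$. At or above it, the problem has the rate of an unconstrained bandit. Below it, the regret is larger by a power of $T/B$.

**Remark 3.** A sharper analysis of AUPD cannot yield Theorem 1. AUPD has regret $\Omega(U/b)$ on a one-resource instance with a cost-free action, where Algorithm 1 has regret $\tilde O(U)$. See Appendix D.

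## 5 THEORETICAL ANALYSIS

### 5.1 REGRET DECOMPOSITION

Without a null action, exhausting a resource early can be profitable. A lower bound must account for this option.

**Lemma 1.** *For $\lambda\ge0$, let $\phi(x)=\max_a[r(x,a)-\langle\lambda,c(x,a)\rangle]$ and $\mathrm{gap}_t=\phi(x_t)-r_t+\langle\lambda,c_t\rangle\ge0$. If $\nu^*=\mathbb E\phi+b\|\lambda\|_1$, then*

$$\mathrm{Regret}(T)\ge\mathbb E[T-\tau]\,\mathbb E\phi+\mathbb E\sum_{t\le\tau}\mathrm{gap}_t-\|\lambda\|_\infty .$$

*Proof.* Wald's identity gives $\mathbb E\sum_{t\le\tau}\phi(x_t)=\mathbb E\tau\,\mathbb E\phi$. No resource is exhausted before round $\tau$, and $\|c_\tau\|_1\le1$. Hence $\sum_{t\le\tau}\langle\lambda,c_t\rangle\le B\|\lambda\|_1+\|\lambda\|_\infty$. Substitute both facts into the sum of $r_t=\phi(x_t)+\langle\lambda,c_t\rangle-\mathrm{gap}_t$. ∎

Our instances have two actions and $J$ equally likely *test contexts* of total probability $q$. At a test context, the two actions produce Bernoulli feedback with means $1/2$ and $1/2+\Delta$, where $\Delta\le1/4$. An independent uniform hidden bit for each test context decides which action has which mean. The learner may know everything except these bits. A *mistake* is a play of the worse action at a test context.

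**Lemma 2.** *If $J\ge12qT\Delta^2$, any learner run for $T$ rounds makes at least $qT/4$ mistakes in expectation over the bits and the run.*

*Proof.* Flip one bit. Each visit to its context contributes KL divergence at most $\Delta^2/(3/16)\le6\Delta^2$. The two laws of any history therefore have divergence at most $6\Delta^2qT/J\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over the bit, a visit in any given round is thus a mistake with probability at least $1/4$. ∎

### 5.2 THE HARD INSTANCES

In both constructions, the test contexts consume only one resource, called the *root*. Their mean costs are $1/2$ and $1/2+\Delta$. Any remaining probability goes to a filler context with zero costs.

**With strict feasibility.** Let $h\ge0$ be the largest integer with $8\kappa m^h\le Y$, or $0$ if there is none. Then $m^h\le Y<8\kappa m^{h+1}$.

Arrange resources in levels $0,\dots,h$ of sizes $K_0=1$ and $K_{i+1}=\lceil mK_i\rceil$, with the root at level $0$. Since $m\ge2$, we have $K_i\le2m^i$. The number of resources used is $1$ if $h=0$, and at most $4m^h\le Y/(2\kappa)\le K$ otherwise.

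Put $q=(1-\delta)b$. Each resource in the levels also owns *routing contexts*. Their total probability is $\kappa b(1+\delta)/2$ for the root and $\kappa b$ for any other resource. At a routing context:

- Action 1 consumes $1/\kappa$ of the owner.
- If the owner is at level $i<h$, action 2 consumes one unit of a level-$(i+1)$ resource named by the context.
- If the owner is at level $h$, action 2 consumes nothing.

The routing probability of level $i$ is divided evenly among the $K_{i+1}$ destinations. Overlaying two equal partitions of an interval does this with at most $K_i+K_{i+1}$ contexts. There are hence at most $2K+1$ non-test contexts. The test and routing probabilities sum to at most $\kappa b\sum_iK_i\le1$.

Let $\ell=\delta/8$. Give each level-$i$ resource the price $\ell\kappa^{h-i}$, and give unused resources price zero. Then

$$\|\lambda\|_1\le2\ell m^h\sum_{i\le h}(1-\delta)^{h-i}\le\frac Y4,\qquad \lambda_{\rm root}=\|\lambda\|_\infty=\ell m^{\alpha h}=\Omega(Y^\alpha).$$

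Every action in every context earns $r_0=2b\|\lambda\|_1\le1/2$. Action 1 at a level-$h$ routing context earns an extra $\ell/\kappa$.

Assumption 1 holds by construction. For Assumption 2, play action 2 everywhere. The root then has load at most $q$, and a level-$(i+1)$ resource has load at most $\kappa bK_i/K_{i+1}\le(1-\delta)b$.

At each routing context, the two actions tie in $r-\langle\lambda,c\rangle$. Consider the policy that plays action 1 at routing contexts and makes no mistakes. It maximizes this expression everywhere and puts load exactly $b$ on every resource in the levels. By weak duality it is optimal, and $\nu^*=\mathbb E\phi+b\|\lambda\|_1$. Its extra reward is at most $b\ell K_h\le b\|\lambda\|_1$, so

$$2b\|\lambda\|_1\le\nu^*\le3b\|\lambda\|_1\le\nu,\qquad \mathbb E\phi\ge b\lambda_{\rm root}.$$

**Without strict feasibility.** Use only the test and filler contexts, with $q=2b$, and let every reward equal $\nu$. The mistake-free policy has load exactly $b$, so $\nu^*=\nu$. With $\lambda_{\rm root}=Y/2$, we again have $\nu^*=\mathbb E\phi+b\|\lambda\|_1$ and $\mathbb E\phi=b\lambda_{\rm root}$.

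**Proving the lower bounds.** Let the learner's rule continue past $\tau$, and let $M_t$ count its mistakes through round $t$. Each mistake has gap $\lambda_{\rm root}\Delta$. Also, $\mathbb E[M_T-M_\tau]\le q\,\mathbb E[T-\tau]$ and $q\Delta\le b$. If $J\ge24B\Delta^2$, Lemmas 1 and 2 give, on average over the bits,

$$\begin{aligned}\mathrm{Regret}(T)&\ge\lambda_{\rm root}\big(b\,\mathbb E[T-\tau]+\Delta\,\mathbb EM_\tau-1\big)\\&\ge\lambda_{\rm root}(\Delta\,\mathbb EM_T-1)\ \ge\ \lambda_{\rm root}\Big(\frac{(1-\delta)\Delta B}{4}-1\Big).\end{aligned}\tag{1}$$

*Theorem 1.* Take $\Delta=U/(3B)$ and $J=\lceil24B\Delta^2\rceil$. On test contexts, the oracle reports root cost $1/2$ and width $\Delta$. All its other estimates are exact, and all other widths are zero. It thus reveals nothing about the bits. At most $2B+1\le3B$ test rounds occur through $\tau$, so its cumulative width is at most $U$. Now (1) gives $\Omega(Y^\alpha U)$. For $\delta=0$, this dominates $Y\sqrt B$.

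For $\delta>0$, a separate instance gives the second term. Use $\lfloor Y\rfloor$ resources, each with its own context of probability $b$. Action 1 earns one and consumes one unit of that resource. Action 2 and the filler earn and consume nothing. The oracle is exact, and $T\nu^*=\lfloor Y\rfloor B$.

Each resource yields at most $\min\{X,B+1\}$, where $X\sim\mathrm{Bin}(T,b)$. The regret is therefore at least $\lfloor Y\rfloor(\frac12\mathbb E|X-B|-1)$. The variance $s^2$ of $X$ is at least $B/2$, and its fourth central moment is at most $4s^4$. Hölder's inequality gives $\mathbb E|X-B|\ge s/2$, so the regret is $\Omega(Y\sqrt B)$.

*Theorem 2.* Take $J=\lfloor d/4\rfloor\ge d/6$ and $\Delta=\sqrt{d/B}/12$. There are at most $J+2K+1\le d/2$ contexts, and (1) gives $\Omega(Y^\alpha\sqrt{dB})$. For the other term, use zero costs, $q=1$, and tests on rewards with $\Delta=\sqrt{d/T}/12$. Lemma 2 gives regret at least $\Delta T/4=\Omega(\sqrt{dT})$. ∎

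### 5.3 SHADOW PRICES IN $\ell_p$

We next show that no instance has substantially larger prices than the layered one.

**Lemma 3.** *Suppose rewards lie in $[0,1]$, cost vectors have $\ell_1$ norm at most $\sigma$, and nonzero costs are at least $1/\kappa$. Let $\beta>0$, and suppose $c(\pi^0)\le\rho\beta$ for some policy $\pi^0$ and some $\rho<1$. Let $\bar\nu$ be the value and $\lambda$ an optimal dual solution of $\max\{r(\pi):c(\pi)\le\beta\}$. If $1\le p<\infty$ and $\zeta=(\kappa\sigma)^{1-1/p}\rho^{1/p}<1$, then*

$$\Big(\sum_k\beta_k\lambda_k^p\Big)^{1/p}\le\frac{\kappa}{1-\zeta}\min\{\bar\nu,\kappa\|\beta\|_1\}^{1/p}.$$

*Proof.* Compactness of the policy set and Slater's condition give an optimal policy $\pi$ and strong duality. By complementary slackness, $\pi$ almost surely maximizes $r-\langle\lambda,c\rangle$, and $c^{(k)}(\pi)=\beta_k$ whenever $\lambda_k>0$.

Draw a context $x$ and actions $a\sim\pi(x)$, $a^0\sim\pi^0(x)$. Write $c,c^0$ for their cost vectors and $r^+=r(x,a)\mathbb1[c\ne0]$. Optimality of $a$ gives

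$$\langle\lambda,c\rangle\le r^++\langle\lambda,c^0\rangle.\tag{2}$$

Since $\mathbb 1[c\neq0]\le\kappa\|c\|_1$, we have $\mathbb E(r^+)^p\le\mathbb Er^+\le\min\{\bar\nu,\kappa\|\beta\|_1\}$.

Let $P=\sum_k\beta_k\lambda_k^p=\mathbb E\sum_kc_k\lambda_k^p$. The lower bound on nonzero costs gives $c_k\le\kappa^{p-1}c_k^p$, and therefore

$$P\le\kappa^{p-1}\,\mathbb E\langle\lambda,c\rangle^p .$$

Jensen's inequality and $\|c^0\|_1\le\sigma$ give

$$\mathbb E\langle\lambda,c^0\rangle^p\le\sigma^{p-1}\,\mathbb E\sum_kc^0_k\lambda_k^p\le\sigma^{p-1}\rho P .$$

Applying Minkowski's inequality to (2) yields $P^{1/p}\le\kappa(\mathbb Er^+)^{1/p}+\zeta P^{1/p}$. Rearranging proves the lemma. ∎

We apply the lemma for $\delta>0$, with

$$\sigma=1+1/L,\qquad\rho=(1-\delta)(1+1/L),\qquad\beta\in[b/2,b]^K,\qquad\bar\nu\le\nu.\tag{3}$$

Given $p\in[1,\infty]$, let $s=\max\{1/p,\alpha+4/L\}$, which is at most $1$ for large $T$. At exponent $1/s$,

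$$\zeta=(1+1/L)\,m^{\alpha-s}\le e^{1/L}2^{-4/L}\le1-1/L .$$

Hence $\|\lambda\|_p\le\|\lambda\|_{1/s}\le\kappa L(2\kappa Y)^s$. Since $1\le Y\le T$, we have $Y^{4/L}\le2$, and so

$$\|\lambda\|_p=O\big(L\,Y^{\max\{\alpha,1/p\}}\big).\tag{4}$$

### 5.4 REGRET OF ALGORITHM 1

Let $N$ be the number of probes through $\tau$. Define the vector $\mathbf U$ of per-resource widths by

$$U_k=\sum_{t\le\tau}w_t(x_t,a_t)\,\mathbb1[c_t^{(k)}>0].$$

**Proposition 1.** *Let Assumptions 1–3 hold with $\nu^*\le\nu$, and let $p,p'\in[1,\infty]$ be conjugate exponents. Suppose $N+\|\mathbf U\|_{p'}\le F$ always, where $D\le F\le B/L^2$. Then Algorithm 1 has regret*

$$\tilde O\big(U+Y\sqrt B+Y^{\max\{\alpha,1/p\}}F\big).$$

For the analysis, we continue the run to round $T$. We also replace the oracle by an exact one of width zero, starting at its first invalid report or at round $\tau+1$, whichever comes first. This changes the expected reward through $\tau$ by at most $1/T$. It preserves the monotonicity of the widths and the bounds $U$ and $F$. All reports are now valid.

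Since $\theta<1/\kappa$, the vectors $\check c_{n+1}$ and $c$ have the same support on settled contexts. On those contexts,

$$c^{(k)}\le\bar c^{(k)}\le c^{(k)}+w_{n+1}\mathbb1[c^{(k)}>0]\le(1+\kappa\theta)c^{(k)}.\tag{5}$$

Put $\bar r=r$ on settled contexts, and $\bar r=0$, $\bar c=0$ elsewhere. Let $\xi$ be the probability of an unsettled context, and define

$$v=\mathbb E_x\big[c(x,a^\circ)\mathbb1[x\text{ unsettled}]\big],\qquad\beta'=\beta-v .$$

The *pessimistic instance* $(\bar r,\bar c,\beta')$ has dual function

$$g(\lambda)=\mathbb E_x\max_a[\bar r(x,a)-\langle\lambda,\bar c(x,a)\rangle]+\langle\lambda,\beta'\rangle .$$

The history before round $t\le n$ determines a map $\pi_t$ from contexts to played actions. Let $\bar\pi$ be the uniform mixture of these $n$ maps, so that $\mathbb E[n\,r(\bar\pi)]=\mathbb ER$.

Call a nonnegative vector *small* if it is at most $O(D)\mathbf1+e$ for some $e\ge0$ with $\|e\|_{p'}=O(F)$. A small vector has $\ell_\infty$ norm $O(F)=O(B/L^2)$. The next two lemmas are proved in Appendices B and C.

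**Lemma 4.** *We have $\mathbb ER\ge n\nu^*-U-F-1$. There is an event $\mathcal G$, determined by the first $n$ rounds and of probability at least $1-2T^{-2}$, on which:*

1. *$\tau>n$, $r(\bar\pi)\le Hb/2$ and $n\xi=O(F)$;*
2. *$(1-O(L^{-2}))b\le\beta'_k\le\beta_k\le b$ for all $k$;*
3. *$\bar c(\bar\pi)\le\beta'+u$, where $nu$ is small.*

**Lemma 5.** *Let $\Gamma\ge0$ be determined by the first $n$ rounds. Suppose that on $\mathcal G$ we have $g(\lambda)\ge r(\bar\pi)-\Gamma$ for all $\lambda\ge0$ with $\|\lambda\|_1\le H$. Then*

$$\mathbb E\sum_{t\le\tau}r_t\ge2\,\mathbb ER-U-\mathbb E[\mathbb1_{\mathcal G}\,n\Gamma]-4 .$$

*Proof of Proposition 1.* On $\mathcal G$, inserting $\bar\pi$ into the definition of $g$ gives

$$g(\lambda)\ge r(\bar\pi)-\xi-\langle\lambda,u\rangle\qquad\text{for all }\lambda\ge0.\tag{6}$$

*Case $\delta=0$.* Take $\Gamma=\xi+H\|u\|_\infty$. Then $n\Gamma=O(F+RF/B)$ on $\mathcal G$. By Lemma 5, the expected reward is at least $(2-O(F/B))\,\mathbb ER-O(U+F)$. The coefficient of $\mathbb ER$ is positive, so Lemma 4 bounds the regret by $O(U+F+\nu^*F/b)=O(U+YF)$.

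*Case $\delta>0$.* We check that the pessimistic instance satisfies (3) on $\mathcal G$. The conditions on costs, margin and rates follow from (5) and Lemma 4(2). Any policy feasible for it, changed to play $a^\circ$ on unsettled contexts, has true load at most $\beta'+v\le b\mathbf1$. Its value is therefore at most $\nu^*$.

Let $\lambda^\circ$ minimize $g$ over $\lambda\ge0$. By (6) at $\lambda^\circ$, we may take $\Gamma=\xi+\langle\lambda^\circ,u\rangle$. Hölder's inequality and (4) give

$$n\Gamma=O\big(F+D\|\lambda^\circ\|_1+F\|\lambda^\circ\|_p\big)=\tilde O\big(Y\sqrt B+Y^{\max\{\alpha,1/p\}}F\big).$$

Lemmas 4 and 5 finish the proof. ∎

**Proving the upper bound in Theorem 1.** Each probe has width above $\theta$, so $N\le L^2U$. Each action uses at most $\kappa$ resources, so $\|\mathbf U\|_1\le\kappa U$. Apply Proposition 1 with $p=\infty$ and $F=2L^2U$, which lies in $[D,B/L^2]$. ∎

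**Proving the upper bound in Theorem 2.** For a pair observed $j\ge1$ times, use the empirical means plus or minus $\sqrt{L/j}$, clipped to $[0,1]$, with width $\min\{1,2\sqrt{L/j}\}$. For an unobserved pair, use $\hat r=w=1$ and $\check c=0$. By the Azuma–Hoeffding inequality and a union bound, all reports are valid with probability at least $1-T^{-2}$.

A pair played $j$ times accumulates width at most $5\sqrt{Lj}$. By Cauchy–Schwarz, we may take $U=5\sqrt{LdT}$. Let $d_k$ be the number of pairs that use resource $k$, so that $\sum_kd_k\le\kappa d$. Resource $k$ is used in at most $\kappa B+1$ rounds through $\tau$. Hence

$$U_k^2\le50\kappa Ld_kB,\qquad\|\mathbf U\|_2\le8\kappa\sqrt{LdB}.$$

Each pair is probed at most $5L^5$ times, so $N\le5L^5d\le5L\sqrt{dB}$. Proposition 1 with $p=2$ and $F=L^2\sqrt{dB}\in[D,B/L^2]$ gives regret

$$\tilde O\big(\sqrt{dT}+Y\sqrt B+Y^{\max\{\alpha,1/2\}}\sqrt{dB}\big).$$

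Since $Y\le T/B$, we have $\sqrt{YdB}\le\sqrt{dT}$. If $\delta>0$, then $Y\le d$, so $Y\sqrt B\le\sqrt{YdB}$. If $\delta=0$, then $Y\sqrt B\le Y^\alpha\sqrt{dB}$. ∎

## 6 CONCLUSIONS

For costs of bounded spread and any fixed margin, we identified the minimax regret of CBwK up to logarithmic factors in the stated budget ranges. The margin controls how strongly shadow prices can concentrate on one resource, and this concentration sets the cost of learning. Our matching bounds treat $\kappa$ and $\delta$ as constants. They do not describe the transition when $\delta$ tends to zero with $T$.

## REFERENCES

- S. Agrawal and N. Devanur. Linear contextual bandits with knapsacks. NeurIPS, 2016.
- A. Badanidiyuru, J. Langford and A. Slivkins. Resourceful contextual bandits. COLT, 2014.
- A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.
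- P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. Management Science, 2020.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- E. Chzhen, C. Giraud, Z. Li and G. Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. NeurIPS, 2023.
- H. Guo and X. Liu. On stochastic contextual bandits with knapsacks in small budget regime. ICLR, 2025.
- Y. Han, J. Zeng, Y. Wang, Y. Xiang and J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. AISTATS, 2023.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett and H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
- K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. NeurIPS, 2021.
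- D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
- K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## A SUPPORTING FACTS

**Pacing.** A pacer with cap $H$ satisfies $\|\lambda_t\|_1\le H$. Its potential is

$$\Phi_t=\frac H\eta\ln\Big(1+e^{-L}\sum_kW_t^{(k)}\Big)\ge0 .$$

Both pacers have $H\le T^3$, so their initial potentials are at most $H\sqrt B\,Ke^{-L}\le1$. The inequality $\ln(1+z)\le z$ gives

$$\Phi_{t+1}-\Phi_t\le\langle\lambda_t,y_t-\beta\rangle.\tag{7}$$

Also, $\Phi_{t+1}\ge(H/\eta)(\ln W_{t+1}^{(k)}-L)$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(y-\beta_k)^2\le y+\beta_k$ for $y\in[0,1]$. Summing over the rounds $s\le t$ of this pacer gives

$$\Phi_{t+1}\ge H\Big(\sum_s\big[(1-\eta)y_s^{(k)}-(1+\eta)\beta_k\big]-D\Big).\tag{8}$$

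**Concentration.** Let $X_t\in[0,1]$ be adapted with conditional means $\mu_t$, and let $\epsilon\in(0,1]$. With probability at least $1-2e^{-L}$,

$$\Big|\sum_{s\le t}(X_s-\mu_s)\Big|\le\epsilon\sum_{s\le t}\mu_s+\frac L\epsilon\qquad\text{for all }t.\tag{9}$$

This follows from Ville's inequality, because the conditional expectation of $e^{\pm\epsilon X_t}$ is at most $e^{(\pm\epsilon+\epsilon^2)\mu_t}$. For $\epsilon=\eta$, the additive term is $D$. For $\epsilon=1/2$, we get $\sum\mu_s\le2\sum X_s+4L$.

Below, $\mathbb E_t$ denotes expectation given the history before round $t$, which does not include $x_t$.

## B PROOF OF LEMMA 4

Compare $\tilde a_t$ with an optimal static policy. Validity of the oracle gives

$$\mathbb E_t\big[\hat r_t(x_t,\tilde a_t)-\langle\lambda_t,y_t-b\mathbf1\rangle\big]\ge\nu^*.$$

Summing and using (7),

$$\mathbb E\sum_{t\le n}\hat r_t(x_t,\tilde a_t)\ge n\nu^*+\mathbb E\Phi_{n+1}-1.\tag{10}$$

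Relative to the left side, a probe loses at most one unit of reward, and any other round loses at most its width. This proves the bound on $\mathbb ER$.

Inequality (10) also gives $\mathbb E\Phi_{n+1}\le T$. By Markov's inequality, $\Phi_{n+1}\le T^3$ with probability at least $1-T^{-2}$. Let $\mathcal G$ be the intersection of this event with the $O(K)$ applications of (9) below, restricted to $t\le n$. Then $\mathbb P(\mathcal G)\ge1-2T^{-2}$. We work on $\mathcal G$ from here on.

**Consumption.** By (8), $\sum_{t\le n}y_t\le(nb+O(D))\mathbf1$. Let $z$ be the sum of $c_t$ over probes, so that $\|z\|_1\le N$. Then

$$\sum_{t\le n}c_t\le\sum_{t\le n}y_t+\mathbf U+z\le nb\mathbf1+\text{small}.$$

Every coordinate is below $B$, so $\tau>n$.

Apply (9) with $\epsilon=\eta$ to $\mathcal C_t^{(k)}$, conditioning also on $(x_t,a_t)$. Apply it again to $c_t^{(k)}$, conditioning only on the past. This shows that both $S$ and $n\,c(\bar\pi)=\sum_{t\le n}\mathbb E_tc_t$ are at most $nb\mathbf1+\text{small}$. Since $B\ge2nb$,

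$$n(b-\beta_k)\le(S_k-nb+4D)_+,$$

so $n(b\mathbf1-\beta)$ is small.

**Reward and unsettled contexts.** The remaining applications of (9) use $\epsilon=1/2$. First,

$$n\,r(\bar\pi)=\sum_{t\le n}\mathbb E_t\mathcal R_t\le2R+4L=nHb/2 .$$

Widths are nonincreasing, so an unsettled context would have caused a probe in any round $t\le n$. Hence $n\xi\le2N+4L=O(F)$, which completes item 1. Since $\|v\|_1\le\xi$, the vector $n(b\mathbf1-\beta')$ is small. This gives item 2.

**Pessimistic load.** By (5) and $w_{n+1}\le w_t$,

$$n\,\bar c^{(k)}(\bar\pi)\le n\,c^{(k)}(\bar\pi)+\sum_{t\le n}\mathbb E_t\big[w_t(x_t,a_t)\mathbb1[c_t^{(k)}>0]\big]\le n\,c^{(k)}(\bar\pi)+2U_k+4L .$$

Thus $n\,\bar c(\bar\pi)\le nb\mathbf1+\text{small}\le n\beta'+\text{small}$, which is item 3. ∎

## C PROOF OF LEMMA 5

Let $V=r(\bar\pi)-\Gamma$ and $\tau'=\min\{\tau,2n\}$, and let $\Phi$ be the potential of the second pacer. On $\mathcal G$, Lemma 4 gives $\beta_k\ge b/2$ and $V\le H\beta_k$ for every $k$.

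**Before stopping.** On settled contexts, $r_t+w_t(x_t,a_t)\ge\hat r_t(x_t,a_t)$, $\hat r_t\ge r$ and $c\le\bar c$. Unsettled contexts contribute nonnegative reward and expected cost $v$. Therefore, on $\mathcal G$ and for $t>n$,

$$\mathbb E_t\big[r_t+w_t(x_t,a_t)-\langle\lambda_t,\mathcal C_t-\beta\rangle\big]\ge g(\lambda_t)\ge V .$$

Optional stopping and (7) give

$$\mathbb E\Big[\mathbb1_{\mathcal G}\sum_{n<t\le\tau'}r_t\Big]\ge\mathbb E\big[\mathbb1_{\mathcal G}\big((\tau'-n)V+\Phi_{\tau'+1}\big)\big]-U-1.\tag{11}$$

**After stopping.** Suppose $\mathcal G$ holds and resource $k$ is exhausted at $\tau<2n$. Outside an event of probability $2Ke^{-L}$, inequality (9) gives $\sum_{t\le\tau}\mathcal C_t^{(k)}\ge B-2D$. Using (8), $2\eta B\le D$ and $n\beta_k\le B-S_k-4D$,

$$\begin{aligned}\Phi_{\tau+1}/H&\ge(1-\eta)(B-2D-S_k)-(1+\eta)\beta_k(\tau-n)-D\\&\ge B-S_k-4D-\beta_k(\tau-n)\\&\ge\beta_k(2n-\tau).\end{aligned}$$

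Hence $\Phi_{\tau'+1}\ge(2n-\tau')V$. This also holds trivially when $\tau'=2n$. Since $\Phi\ge0$ and $V\le1$, the exceptional event costs at most one in expectation. The right side of (11) is thus at least $\mathbb E[\mathbb1_{\mathcal G}\,nV]-U-2$.

Finally, $n\,\mathbb P(\mathcal G^c)\le1$. So both $\mathbb E[\mathbb1_{\mathcal G}\,n\,r(\bar\pi)]$ and $\mathbb E[\mathbb1_{\mathcal G}\sum_{t\le n}r_t]$ are at least $\mathbb ER-1$. Adding the two stages proves the lemma. ∎

## D PROOF OF REMARK 3

With one resource, AUPD maximizes $b\sqrt T\,\hat r_t-Q_t\check c_t$. It updates $Q_{t+1}=[Q_t+\check c_t(x_t,a_t)-b]^+$, starting from $Q_1=0$.

Take one context and two actions. The first is free and earns $1/2$. The second earns $1$ and costs $1/2+\Delta$, where $\Delta=U/(3B)$. For the second action, the oracle reports cost $1/2$ and width $\Delta$. All other estimates are exact. As in Section 5.2, the cumulative width is at most $U$.

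AUPD chooses the free action only when $Q_t\ge b\sqrt T\ge b$. The other action raises the queue by $1/2-b\ge0$. The truncation at zero is therefore never active, and the reported consumption through round $t$ equals $bt+Q_{t+1}\ge bt$. The true consumption is at least $(1+2\Delta)bt$, so $\tau\le(1-\Delta)T+1$.

Lemma 1 applies with $\lambda=1/(1+2\Delta)$ and $\phi=1/2$. It gives regret at least $(\Delta T-1)/2-1=\Omega(U/b)$. The instance satisfies Assumption 2 with $\delta=1/2$ and has $Y=1$, so Algorithm 1 has regret $\tilde O(U)$ by Theorem 1. ∎
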